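# On the convergence rate of the Douglas–Rachford method for heat conduction in planar domains with holes

Claude

*Autonomous unpublished manuscript*

**Abstract** For general monotone operators, the residual of the Douglas–Rachford method is of order $1/\sqrt k$ in the worst case. We ask whether this worst case occurs in the problem for which the method was invented: heat conduction on a planar grid with Dirichlet boundary conditions, split along the two coordinate directions. The answer depends on the topology of the domain. For uniformly elliptic, possibly nonlinear, conduction laws on any finite grid domain with $m$ holes, the residual after $k$ iterations is at most $C(m+1)^{1/3}/k$ times the initial distance to the fixed point. The constant depends only on the ellipticity ratio and on the relaxation factor in $(0,2)$. The exponent $1/3$ is optimal, since the five-point Laplacian on a domain with $O(k^{3/2})$ holes has a residual of order $1/\sqrt k$ at step $k$.

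**Keywords** Douglas–Rachford method · Alternating direction iteration · Convergence rate · Perforated domain

**Mathematics Subject Classification** 65N12 · 65F10 · 47H05

## 1 Introduction

Let $\Omega$ be a nonempty finite subset of $\mathbb Z^2$, and let $\mathbb R^\Omega$ be the space of real functions on $\mathbb Z^2$ that vanish outside $\Omega$. The equation studied here is

$$A(u)+B(u)=0, \tag{1.1}$$

where $A,B:\mathbb R^\Omega\to\mathbb R^\Omega$ describe conduction along the rows and the columns of $\Omega$. Put

$$D_1w(x,y)=w(x+1,y)-w(x,y),\qquad D_2w(x,y)=w(x,y+1)-w(x,y),$$

and use the inner product and norm of $\ell^2(\mathbb Z^2)$. We assume that, for some $\Lambda\ge1$ and all $w,w',\varphi\in\mathbb R^\Omega$,

$$\begin{aligned}\langle A(w)-A(w'),w-w'\rangle&\ge\|D_1(w-w')\|^2,\\ |\langle A(w)-A(w'),\varphi\rangle|&\le\Lambda\|D_1(w-w')\|\,\|D_1\varphi\|,\end{aligned} \tag{1.2}$$

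and that $B$ satisfies the same inequalities with $D_2$ in place of $D_1$. Then $A$ and $B$ are continuous and strongly monotone, so (1.1) has a unique solution $u^*$.

The model case is the five-point Laplacian, in which $A$ and $B$ are $D_1^*D_1$ and $D_2^*D_2$ restricted to $\Omega$, and $\Lambda=1$. Assumption (1.2) also allows each edge to carry its own nonlinear flux law with slopes in $[1,\Lambda]$, together with arbitrary sources and Dirichlet data.

For $\lambda>0$, let $J_A^\lambda=(I+\lambda A)^{-1}$ and $R_A^\lambda=2J_A^\lambda-I$, and likewise for $B$. The Douglas–Rachford method with relaxation factor $\gamma\in(0,2)$ is

$$z^{k+1}=z^k-\gamma e(z^k,\lambda),\qquad e(z,\lambda)=\tfrac12\big(z-R_A^\lambda R_B^\lambda z\big),\qquad u^k=J_B^\lambda z^k. \tag{1.3}$$

Its fixed point is $z^*=u^*+\lambda B(u^*)$. A mesh width only rescales $\lambda$, so estimates that are uniform in $\Omega$ and $\lambda$ are also uniform in the mesh.

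The scheme was introduced for heat conduction in [7] and extended to maximal monotone operators in [8,15]. In that generality, He and Yuan [13] proved that

$$\|e(z^k,\lambda)\|^2\le\frac{\|z^0-z^*\|^2}{\gamma(2-\gamma)(k+1)}. \tag{1.4}$$

The order of (1.4) cannot be improved, see [1,6,10]. The standard worst case is a slow rotation, produced for instance by two lines meeting at a small angle [3]. Can the heat equation itself produce such a rotation?

It cannot when $A$ and $B$ are commuting symmetric matrices. Then the iteration matrix is symmetric and the residual is $O(1/k)$. However, commutativity essentially confines the domain to a rectangle [4]. A noncommuting case with varying parameters is treated in [18], and mesh-independent estimates of the time discretization error are obtained in [11] under a uniform bound on $A(A+B)^{-1}$. On each fixed grid, (1.3) converges linearly, but the contraction factors in [9,15] tend to one as the grid is refined. For linear iterations, an $O(1/k)$ residual bound is the Ritt property [16], which is known for alternating projections [2]. We know of no improvement of (1.4) for (1.1) that holds uniformly over irregular domains and over $\lambda$, even for the five-point Laplacian.

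Call two lattice points adjacent if their distance in the maximum norm is one. A *hole* of $\Omega$ is a finite connected component of $\mathbb Z^2\setminus\Omega$ for this adjacency. We prove that, under (1.2), every domain with $m$ holes satisfies

$$\|e(z^k,\lambda)\|\le C\,\frac{(m+1)^{1/3}}{k}\,\|z^0-z^*\|,$$

where $C$ depends only on $\Lambda$ and $\gamma$. In particular, the rate is $O(1/k)$ on all domains without holes, however irregular their boundaries. We also construct domains with $O(k^{3/2})$ holes on which the five-point Laplacian attains the order of (1.4) at step $k$. Thus the number of holes needed to make heat conduction a worst case at step $k$ is of exact order $k^{3/2}$.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive constants depending at most on $\Lambda$ and $\gamma$. For $Z\subset\mathbb Z^2$, we write $|Z|$ for its cardinality and $\|\cdot\|_Z$ for the $\ell^2$ norm over $Z$.

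Replacing $A$ by $A(u^*+\cdot)-A(u^*)$, and $B$ likewise, preserves (1.2) and the residuals, and replaces $z^k$ by $z^k-z^*$. We therefore assume $A(0)=B(0)=0$ and $z^*=0$. Define

$$b^k=\lambda B(u^k),\qquad v^k=J_A^\lambda(u^k-b^k),\qquad a^k=\lambda A(v^k),\qquad e^k=e(z^k,\lambda).$$

Then

$$z^k=u^k+b^k,\qquad e^k=u^k-v^k=a^k+b^k. \tag{2.1}$$

For any sequence $\{w^k\}$, write $\dot w^k=(w^{k+1}-w^k)/\gamma$. By (1.3) and (2.1),

$$\dot z^k=\dot u^k+\dot b^k=-e^k,\qquad \dot e^k=\dot u^k-\dot v^k=\dot a^k+\dot b^k. \tag{2.2}$$

We shall use two energies,

$$G_k=\lambda\|D_1v^k\|^2+\lambda\|D_2u^k\|^2,\qquad H_k=\lambda\|D_1\dot v^k\|^2+\lambda\|D_2\dot u^k\|^2+\|\dot e^k\|^2 .$$

The first lemma consists of Lemmas 2.3 and 2.4 of [13], with the dissipation supplied by (1.2) retained.

**Lemma 2.1** *For all $k\ge0$,*

$$\|z^{k+1}\|^2\le\|z^k\|^2-\gamma(2-\gamma)\|e^k\|^2-2\gamma G_k, \tag{2.3}$$

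$$\|e^{k+1}\|^2\le\|e^k\|^2-\gamma(2-\gamma)H_k. \tag{2.4}$$

*Moreover, $\|a^k\|$ and $\|e^k\|$ are at most $\|z^0\|$, while $\|\dot u^k\|$, $\|\dot b^k\|$ and $\|\dot e^k\|$ are at most $\|e^k\|$.*

*Proof* Vectors satisfying $z=u+b$ and $e=u-v=a+b$ obey

$$\langle e,z\rangle=\|e\|^2+\langle a,v\rangle+\langle b,u\rangle .$$

Apply this to (2.1) and to (2.2), and use (1.2). We obtain

$$\langle e^k,z^k\rangle\ge\|e^k\|^2+G_k,\qquad -\langle\dot e^k,e^k\rangle\ge H_k\ge\|\dot e^k\|^2 .$$

Expanding $\|z^k-\gamma e^k\|^2$ and $\|e^k+\gamma\dot e^k\|^2$ gives (2.3) and (2.4). The same two inequalities give $\|e^k\|\le\|z^k\|$ and $\|\dot e^k\|\le\|e^k\|$.

By monotonicity, $\|a^k\|\le\|v^k+a^k\|=\|u^k-b^k\|\le\|z^k\|$ and $\|\dot u^k\|^2+\|\dot b^k\|^2\le\|e^k\|^2$. □

Next we show that, along a slow orbit, $\dot u$ and $\dot b$ carry equal shares of the residual, even locally in space. The argument imitates the multiplier proof of equipartition of energy for wave equations.

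**Lemma 2.2** *Let $\chi:\mathbb Z^2\to[0,1]$ satisfy $|D_1\chi|,|D_2\chi|\le\delta$ pointwise, and put $\Delta_k=\langle\dot u^k,\chi\dot u^k\rangle-\langle\dot b^k,\chi\dot b^k\rangle$. For $0\le k_1<k_2$,*

$$\Big|\sum_{k=k_1}^{k_2-1}\Delta_k\Big|\le C\|z^0\|\|e^{k_1}\|+C\sum_{k=k_1}^{k_2-1}\Big(\sqrt{G_kH_k}+\big(\delta\sqrt{\lambda G_k}+\sqrt{H_k}\big)\|e^k\|\Big). \tag{2.5}$$

*Proof* Let $S_k=\langle a^k,\chi\dot v^k\rangle+\langle b^k,\chi\dot u^k\rangle$. We have $\|D_j(\chi w)\|\le\|D_jw\|+\delta\|w\|$ for $j=1,2$, and $\|\dot v^k\|\le2\|e^k\|$. Hence (1.2) yields

$$|S_k|\le C\sqrt{G_k}\,\big(\sqrt{H_k}+\delta\sqrt\lambda\,\|e^k\|\big).$$

On the other hand, (2.1) and (2.2) give

$$\begin{aligned}S_k&=\langle e^k,\chi\dot u^k\rangle-\langle a^k,\chi\dot e^k\rangle\\ &=\langle e^k,\chi\dot u^k\rangle+\langle\dot a^k,\chi e^{k+1}\rangle-\gamma^{-1}\big(\langle a^{k+1},\chi e^{k+1}\rangle-\langle a^k,\chi e^k\rangle\big).\end{aligned}$$

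Since $\dot a^k=\dot e^k-\dot b^k$ and $e^{k+1}=e^k+\gamma\dot e^k$, the term $\langle\dot a^k,\chi e^{k+1}\rangle$ differs from $-\langle\dot b^k,\chi e^k\rangle$ by at most $C\sqrt{H_k}\|e^k\|$. Also,

$$\langle e^k,\chi(\dot u^k-\dot b^k)\rangle=-\Delta_k .$$

Sum over $k$, and bound the two endpoint terms by Lemma 2.1. □

The topology enters only through the next lemma. It uses the fact that a long connected piece of the complement has a long projection on some axis. This idea is familiar from lower bounds for the principal frequency of planar domains, see [12,17].

A *cell of size $s$* is a square $Q=I\times J$, where $I$ and $J$ each consist of $s$ consecutive integers. Let $Q^*=I^*\times J^*$ and $Q^{**}$ be the concentric cells of sizes $3s$ and $5s$. Let $n(Q)$ be the number of holes contained in $Q^*$.

**Lemma 2.3** *Suppose that $u,v,r\in\mathbb R^\Omega$ and $F_1,F_2\in\ell^2(\mathbb Z^2)$ satisfy*

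$$\langle u-v,\varphi\rangle=\langle F_1,D_1\varphi\rangle+\langle r,\varphi\rangle=\langle F_2,D_2\varphi\rangle\qquad\forall\varphi\in\mathbb R^\Omega. \tag{2.6}$$

*Then every cell $Q$ of size $s$ satisfies $\|u-v\|_Q^2\le CM$, where*

$$M=s^2\big(\|D_1v\|_{Q^{**}}^2+\|D_2u\|_{Q^{**}}^2\big)+\frac{(n(Q)+1)^2}{s^2}\big(\|F_1\|_{Q^{**}}^2+\|F_2\|_{Q^{**}}^2\big)+\|r\|_{Q^{**}}^2 .$$

*Proof* Put $n=n(Q)$. We regard constants and functions of one coordinate as functions on $Q^*$. For $Z\subset Q^*$, write "$f\approx g$ on $Z$" if $\|f-g\|_Z^2\le CM$.

Let $U(x)$ be the mean of $u(x,\cdot)$ over $J^*$, and let $V(y)$ be the mean of $v(\cdot,y)$ over $I^*$. Let $X\subset I^*$ and $Y\subset J^*$ be the projections of $Q^*\setminus\Omega$ on the two axes. The function $u$ has a zero in each column of $Q^*$ indexed by $X$, and $v$ has a zero in each row indexed by $Y$. The one-dimensional Poincaré inequality therefore gives

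$$u\approx U,\ \ v\approx V\ \text{ on }Q^*,\qquad U\approx0\ \text{ on }X\times J^*,\qquad V\approx0\ \text{ on }I^*\times Y. \tag{2.7}$$

A *weight on $I^*$* will mean a function $\varphi\ge0$ on $\mathbb Z$, supported in $I^*$, with

$$\sum_x\varphi(x)=1,\qquad\varphi\le C/s,\qquad|\varphi(x+1)-\varphi(x)|\le C(n+1)/s^2 .$$

Averaging in $x$ against a weight is an operator of norm at most $C$ on $\ell^2(Q^*)$. Let $Y_\varphi$ be the set of $y\in J^*$ such that $\operatorname{supp}\varphi\times\{y\}\subset\Omega$. For such $y$, we may test (2.6) with $\varphi$ placed on row $y$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_x\varphi(x)(u-v)(x,y)\Big|^2\le C\,\frac{(n+1)^2}{s^3}\|F_1\|^2_{\text{row }y\text{ of }Q^{**}}+\frac Cs\|r\|^2_{\text{row }y\text{ of }Q^{**}} .$$

Multiply by $3s$, sum over $y\in Y_\varphi$, and use $u-v\approx U-V$. This gives

$$V\approx\alpha:=\sum_x\varphi(x)U(x)\quad\text{on }I^*\times Y_\varphi . \tag{2.8}$$

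In the same way, a weight $\psi$ on $J^*$ gives

$$U\approx\beta:=\sum_y\psi(y)V(y)\quad\text{on }X_\psi\times J^*, \tag{2.9}$$

where $X_\psi$ is the set of $x\in I^*$ with $\{x\}\times\operatorname{supp}\psi\subset\Omega$.

*Case 1: $\max(|X|,|Y|)\ge s/4$.* Take $\varphi$ and $\psi$ proportional to the distances from $\mathbb Z\setminus I^*$ and $\mathbb Z\setminus J^*$. These are weights, with $Y_\varphi=J^*\setminus Y$ and $X_\psi=I^*\setminus X$. By (2.7)–(2.9),

$$U\approx\beta\,1_{I^*\setminus X},\qquad V\approx\alpha\,1_{J^*\setminus Y}\qquad\text{on }Q^* .$$

Averaging gives $\alpha\approx(1-\xi)\beta$ and $\beta\approx(1-\xi')\alpha$, where $\xi=\sum_X\varphi$ and $\xi'=\sum_Y\psi$.

Any $t$ points of $I^*$ have total distance at least $t^2/4$ from $\mathbb Z\setminus I^*$, while all its points together have total distance at most $4s^2$. The same holds for $J^*$. Hence $\max(\xi,\xi')\ge1/256$. It follows that $\alpha\approx0$ and $\beta\approx0$, so that $u-v\approx0$ on $Q^*$.

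*Case 2: $|X|,|Y|<s/4$.* Every component of $\mathbb Z^2\setminus\Omega$ that meets $Q$ lies in $Q^*$. Otherwise it would contain a path from $Q$ to the outside of $Q^*$, forcing $|X|\ge s$ or $|Y|\ge s$. Thus at most $n$ components meet $Q$.

Their projections on the first axis are intervals, and the union $X_0$ of these intervals lies in $X$. Consequently $I\setminus X_0$ has more than $3s/4$ points, it is a union of at most $n+1$ intervals, and $(I\setminus X_0)\times J\subset\Omega$. The function

$$x\mapsto\min\Big\{1,\ \frac{8(n+1)}s\operatorname{dist}\big(x,X_0\cup(\mathbb Z\setminus I)\big)\Big\}$$

equals one at all but at most $s/4$ points of $I\setminus X_0$. After normalization it is therefore a weight $\varphi$, supported in $I$, with $J\subset Y_\varphi$. Construct $\psi$ in the same way, with $I\subset X_\psi$.

By (2.8) and (2.9), $V\approx\alpha$ and $U\approx\beta$ on $Q$. Averaging the second relation against $\varphi$ gives $\alpha\approx\beta$. Hence $u-v\approx\beta-\alpha\approx0$ on $Q$. □

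The last lemma says that a function of small energy cannot concentrate on a small set. It is a consequence of Ladyzhenskaya's inequality [14].

**Lemma 2.4** *Let $\lambda\ge1$, let $f,g\in\mathbb R^\Omega$, and put $H=\lambda\|D_1g\|^2+\lambda\|D_2f\|^2+\|f-g\|^2$. For every finite $Z\subset\mathbb Z^2$,*

$$\|f\|_Z^2\le CH+C\|f\|\sqrt{|Z|H/\lambda}.$$

*Proof* Let $M_1$ and $M_2$ be the moving averages over $t=\lceil\sqrt\lambda\rceil$ consecutive points in the two directions. They are contractions that commute with each other and with $D_1,D_2$. Moreover,

$$\|w-M_jw\|\le t\|D_jw\|,\qquad\|D_jM_jw\|\le 2\|w\|/t .$$

Set $w=M_1M_2f$. Writing $f=g+(f-g)$ when estimating in the first direction, we get

$$\|f-w\|\le C\sqrt H,\qquad\|D_1w\|+\|D_2w\|\le C\sqrt{H/\lambda}.$$

On each row, $\max_x w^2\le2\|w\|_{\rm row}\|D_1w\|_{\rm row}$, and the analogous bound holds on columns. Therefore

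$$\sum_{x,y}w^4\le\Big(\sum_y\max_xw^2\Big)\Big(\sum_x\max_yw^2\Big)\le4\|w\|^2\|D_1w\|\|D_2w\|\le C\|f\|^2H/\lambda .$$

The assertion follows from $\|w\|_Z^4\le|Z|\sum w^4$. □

## 3 Main results

We first prove the upper bound. The idea is that, if $k\|e^k\|=\rho$ is large, then $\dot b$ is concentrated in cells containing at least a constant times $\rho$ holes each. By Lemma 2.2, $\dot u$ is concentrated near those cells. Lemma 2.4 then forces the number of such cells to be at least a constant times $\rho^2$.

**Theorem 3.1** *Let $\Omega\subset\mathbb Z^2$ be finite with $m$ holes, let $A$ and $B$ satisfy (1.2), and let $\lambda>0$ and $\gamma\in(0,2)$. For every $z^0$ and every $k\ge1$, the scheme (1.3) satisfies*

$$\|e(z^k,\lambda)\|\le C\,\frac{(m+1)^{1/3}}k\,\|z^0-z^*\|, \tag{3.1}$$

*where $C$ depends only on $\Lambda$ and $\gamma$.*

*Proof* Assumption (1.2) is preserved when $A(w)$ and $B(w)$ are replaced by $A(tw)/t$ and $B(tw)/t$ with $t>0$. We may therefore assume $\|z^0\|=1$ and $z^*=0$. Fix $k_0\ge1$, and let $K$ maximize $k\|e^k\|$ over $1\le k\le k_0$. Put

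$$\theta=\|e^K\|,\qquad\varepsilon=1/K,\qquad\rho=\theta/\varepsilon .$$

It suffices to show that $\rho\le C(m+1)^{1/3}$.

Let $\eta\in(0,1/2)$ be a sufficiently small number depending only on $\Lambda$ and $\gamma$. The constants $c$ and $C$ below are independent of $\eta$. We may assume $\rho\ge\eta^{-2}$. Since $\theta\le1$, this implies $\varepsilon\le\eta^2$. By (1.4),

$$\rho\theta=\varepsilon\rho^2=\theta^2/\varepsilon\le C. \tag{3.2}$$

The choice of $K$ and (2.4) give $\theta\le\|e^k\|\le2\theta$ for $K/2\le k\le K$. Let $\operatorname{av}$ denote the average over the integers $K/2\le k<K$. Summing (2.3) and (2.4), we obtain

$$\operatorname{av}G_k\le C\varepsilon,\qquad\operatorname{av}H_k\le C\theta^2\varepsilon. \tag{3.3}$$

Insert (3.2) and (3.3) into (2.5) and use the Cauchy–Schwarz inequality. For every $\chi$ as in Lemma 2.2, this gives

$$|\operatorname{av}\Delta_k|\le C\theta^2\Big(\frac1\rho+\frac{\delta\sqrt{\lambda\varepsilon}}\theta\Big). \tag{3.4}$$

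*Step 1: both components are large.* By (2.2), $\|\dot u^k\|^2+\|\dot b^k\|^2\ge\theta^2/2$ for $k\le K$. Taking $\chi\equiv1$ and $\delta=0$ in (3.4), we find

$$\operatorname{av}\|\dot u^k\|^2\ge\theta^2/5,\qquad\operatorname{av}\|\dot b^k\|^2\ge\theta^2/5. \tag{3.5}$$

Assumption (1.2) and $\|D_2\|\le2$ imply $\|\dot b^k\|^2\le4\Lambda^2\lambda H_k$. Hence $\lambda\varepsilon\ge c$. For small $\eta$, it follows that $\lambda\ge1$ and $\eta\lambda\varepsilon\rho^2\ge1$. Define

$$s=\big\lfloor\rho\sqrt{\eta\lambda\varepsilon}\big\rfloor\ge1,\qquad\ell=\frac{\sqrt{\lambda\varepsilon}}{\eta\theta}.$$

By (3.2), $s/\ell\le\eta^{3/2}\rho\theta\le1$.

*Step 2: $\dot b$ is concentrated in crowded cells.* Tile $\mathbb Z^2$ by cells of size $s$. Call a cell $Q$ *crowded* if $n(Q)+1>\eta\rho$. Let $P$ be the number of crowded cells, and let $\Gamma$ be their union. A crowded cell has $n(Q)\ge\eta\rho/2$, and each hole lies in at most nine of the squares $Q^*$. Thus

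$$P\le\frac{18m}{\eta\rho}. \tag{3.6}$$

By (2.1) and (2.2),

$$(u^k+\dot u^k)-v^k=\dot a^k-\dot e^k=-\dot b^k .$$

By (1.2) and the Riesz representation theorem, there are $F_1,F_2\in\ell^2(\mathbb Z^2)$ with $\|F_j\|^2\le\Lambda^2\lambda H_k$ and

$$\langle\dot a^k,\varphi\rangle=\langle F_1,D_1\varphi\rangle,\qquad-\langle\dot b^k,\varphi\rangle=\langle F_2,D_2\varphi\rangle\qquad\forall\varphi\in\mathbb R^\Omega .$$

Apply Lemma 2.3 to the pair $(u^k+\dot u^k,v^k)$ with $r=-\dot e^k$, and sum over the cells that are not crowded. Each point lies in 25 of the squares $Q^{**}$, so

$$\|\dot b^k\|^2_{\mathbb Z^2\setminus\Gamma}\le C\Big(\frac{s^2}\lambda(G_k+H_k)+\frac{\eta^2\rho^2\lambda}{s^2}H_k+H_k\Big).$$

Since $s^2$ lies between $\eta\lambda\varepsilon\rho^2/4$ and $\eta\lambda\varepsilon\rho^2$, the bounds (3.3) yield

$$\operatorname{av}\|\dot b^k\|^2_{\mathbb Z^2\setminus\Gamma}\le C\eta\theta^2. \tag{3.7}$$

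In view of (3.5), $\Gamma$ is nonempty when $\eta$ is small.

*Step 3: there are many crowded cells.* Let $\chi=\min\{1,\operatorname{dist}(\cdot,\Gamma)/\ell\}$, with distances in the maximum norm, and let $Z=\{\chi<1\}$. Then

$$|Z|\le P(s+2\ell)^2\le9P\ell^2 .$$

Using (3.4) with $\delta=1/\ell$, and then (3.7), we get $\operatorname{av}\langle\dot u^k,\chi\dot u^k\rangle\le C\eta\theta^2$. Together with (3.5), this gives $\operatorname{av}\|\dot u^k\|_Z^2\ge\theta^2/6$.

Now apply Lemma 2.4 with $f=\dot u^k$ and $g=\dot v^k$, for which $H=H_k$. Averaging and using (3.3), we obtain

$$\theta^2/6\le C\theta^2\varepsilon+C\theta^2\sqrt{|Z|\varepsilon/\lambda}.$$

Since $\varepsilon\le\eta^2$, it follows that

$$c\le\frac{|Z|\varepsilon}\lambda\le\frac{9P}{\eta^2\rho^2}.$$

Combining this with (3.6) gives $\eta^3\rho^3\le Cm$, which proves (3.1). □

The squares $Q^*$ in this proof have size $3s\le\sqrt\lambda$ when $\eta$ is small, by (3.2). Hence $m$ in (3.1) may be replaced by the number of holes that fit in a cell of size at most $\sqrt\lambda$.

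Because $J_B^\lambda$ is nonexpansive, $\|u^{k+1}-u^k\|\le\gamma\|e^k\|$. If (1.3) is used for time stepping with $\gamma=1$ and $t=k\lambda$, Theorem 3.1 therefore gives

$$\Big\|\frac{u^{k+1}-u^k}\lambda\Big\|\le C\,\frac{(m+1)^{1/3}}t\,\|z^0-z^*\| .$$

This is a discrete form of parabolic smoothing, with no restriction relating the time step to the mesh width.

We turn to sharpness. The example is a square perforated by short vertical slits, which block a small fraction of the rows and a much smaller fraction of the columns. It imitates two subspaces meeting at a small angle. The periodic corrector used below is a standard device in homogenization, cf. [5].

**Theorem 3.2** *There are absolute constants $c_0,C_0>0$ with the following property. For every $k\ge1$, there are a domain with at most $C_0k^{3/2}$ holes and a parameter $\lambda>0$ such that, for the five-point Laplacian and every $\gamma\in(0,2)$, some $z^0\ne z^*$ satisfies*

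$$\|e(z^k,\lambda)\|\ge\frac1\gamma\|u^{k+1}-u^k\|\ge\frac{c_0}{\sqrt k}\,\|z^0-z^*\|. \tag{3.8}$$

*Proof* Let $q$ be a large integer, and put $\theta=1/q$, $R=q^6$ and $\lambda=q^{10}$. Define

$$X=q^4\mathbb Z,\qquad Y=\{1,\dots,q^3\}+q^5\mathbb Z,\qquad\Omega=\{1,\dots,R-1\}^2\setminus(X\times Y).$$

There are fewer than $q^3$ slits, and hence fewer than $q^3$ holes.

We work with complex functions on the box $\{1,\dots,R-1\}^2$ and the norm $\|f\|_*=\|f\|/R$. Unless marked as pointwise, $O(\cdot)$ refers to this norm, with absolute constants. The indicators of the columns indexed by $X$ and of the rows indexed by $Y$ satisfy

$$\|1_X\|_*\le q^{-2},\qquad\|1_Y\|_*\le q^{-1},\qquad\|1_X1_Y\|_*\le q^{-3}. \tag{3.9}$$

*Step 1: construction of $u$.* The function $\sigma(y)=1_Y(y)-q^{-2}$ has period $q^5$ and mean zero. Let $W(y)$ be the periodic solution of $\lambda D_2^*D_2W=\sigma$ with $W(0)=0$. The sum of $|\sigma|$ over a period is at most $2q^3$. Hence $|D_2W|\le2q^{-7}$ and $|W|\le2q^{-2}$ pointwise. Put

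$$\phi=\sin(\pi x/R)\sin(\pi y/R),\qquad g=(1-iqW)\phi .$$

These functions vanish on the boundary of the box, and $\|\phi\|_*=1/2$. The product rule for second differences gives the pointwise estimates

$$g=\phi+O(q^{-1}),\qquad\lambda D_1^*D_1g=O(q^{-2}),\qquad\lambda D_2^*D_2g=-iq\sigma\phi+O(q^{-2}).$$

In the last one, the cross terms are $O(\lambda R^{-1}q\cdot q^{-7})=O(q^{-2})$.

Let $u=(1-1_X)g$, which is supported in $\Omega$, and let $b=\lambda Bu$. Since $B$ acts column by column, $b=(1-1_X)\lambda D_2^*D_2g$. By (3.9),

$$u=g+O(q^{-2}),\qquad b=-iq\sigma\phi+O(q^{-2}). \tag{3.10}$$

Thus $z=u+b$ satisfies $J_B^\lambda z=u$ and $\|z\|_*=O(1)$, and $\|u\|_*\ge1/4$ for large $q$.

*Step 2: construction of $v$.* On the rows $y\notin Y$, set $v=g$. On the rows $y\in Y$, let $v$ solve $\lambda Av=-b$. The latter rows consist of segments with $q^4-1$ points, on which the smallest eigenvalue of $\lambda A$ is

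$$4\lambda\sin^2\big(\pi/(2q^4)\big)\ge4q^2 .$$

Hence $1_Yv=O(q^{-2})$. With $a=\lambda Av$, it follows from (3.10) that

$$u-v=1_Yg+O(q^{-2}),\qquad a+b=i\theta(1-1_Y)\phi+O(q^{-2}).$$

By (3.9), both $1_Y(g-\phi)$ and $\theta1_Y\phi$ are $O(q^{-2})$. Comparing with (3.10), we obtain

$$u-v=i\theta b+O(q^{-2}),\qquad a+b=i\theta u+O(q^{-2}). \tag{3.11}$$

*Step 3: an approximate rotation.* Let $E$ be the matrix of the linear map $e(\cdot,\lambda)$. By (3.11),

$$v+a=(1+i\theta)(u-b)+O(q^{-2}).$$

Since $J_A^\lambda$ is a contraction, $J_A^\lambda(u-b)=v/(1+i\theta)+O(q^{-2})$. Using (3.11) once more,

$$Ez=u-J_A^\lambda(u-b)=i\theta z+O(q^{-2}).$$

The matrix $T=I-\gamma E$ is a contraction, and $\zeta=1-i\gamma\theta$ has modulus at least one. As $Tz=\zeta z+O(q^{-2})$, telescoping gives $\zeta^{-k}T^kz=z+O(kq^{-2})$. Therefore

$$\zeta^{-k}J_B^\lambda T^kEz=i\theta u+O(q^{-2}+kq^{-3}).$$

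Choose $q=\lceil C_1\sqrt k\,\rceil$ with a sufficiently large absolute constant $C_1$. Then $\|J_B^\lambda T^kEz\|_*\ge1/(8q)$, so

$$\|J_B^\lambda T^kE\|\ge c_0/\sqrt k .$$

This matrix is real, so its norm is attained at a real vector $z^0$. Here $z^*=0$ and $u^{k+1}-u^k=-\gamma J_B^\lambda T^kEz^0$, which proves (3.8). The number of holes is less than $q^3\le C_0k^{3/2}$. □

To combine the two theorems, fix $\Lambda\ge1$ and $\gamma\in(0,2)$. Let $\mathcal W(k,m)$ be the supremum of $\|e(z^k,\lambda)\|/\|z^0-z^*\|$ over all domains with at most $m$ holes, all operators satisfying (1.2), all $\lambda>0$, and all $z^0\ne z^*$.

**Corollary 3.1** *For $k\ge1$ and $m\ge0$, the following hold.*

1. $c/k\le\mathcal W(k,0)\le C/k$.
2. $c(m+1)^{1/3}\le\sup_{k\ge1}k\,\mathcal W(k,m)\le C(m+1)^{1/3}$.
3. *If $m\ge C_0k^{3/2}$, then $c/\sqrt k\le\mathcal W(k,m)\le C/\sqrt k$. If $k\to\infty$ and $m=o(k^{3/2})$, then $\mathcal W(k,m)=o(1/\sqrt k)$.*

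*Proof* The upper bounds follow from (1.4) and Theorem 3.1.

For the five-point Laplacian on a one-point domain, $E$ is the scalar $4\lambda/(1+2\lambda)^2$. Choosing $\lambda$ so that $E=1/(4k)$ gives

$$\mathcal W(k,0)\ge\frac1{4k}\Big(1-\frac\gamma{4k}\Big)^k\ge\frac1{8k}.$$

This proves the lower bound in the first assertion, and in the second when $m<C_0$. The remaining lower bounds follow from Theorem 3.2, applied for the second assertion with $k=\lfloor(m/C_0)^{2/3}\rfloor$. □

The lower bound in the second assertion is reached at $k$ of order $(m+1)^{2/3}$. For large $m$ and $k$ much larger than this, our results place $\mathcal W(k,m)$ between $c/k$ and $C(m+1)^{1/3}/k$, and we do not determine its exact order there.
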